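# On Continuous Selections of the Karush–Kuhn–Tucker Values of a Linearly Perturbed Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic program $\min\{\frac12x^TDx+c^Tx: Ax\geqslant b\}$, with $D$ an arbitrary symmetric matrix, has finitely many Karush–Kuhn–Tucker (KKT) values. On the set $W$ of pairs $(c,b)$ where the optimal value $\varphi(c,b)$ is finite, $\varphi$ is a continuous selection of these values. We prove that it is the only one, both on $W$ and on each section of $W$ obtained by fixing $b$ or fixing $c$. A selection on such a set with jumps at most $\delta$ exceeds $\varphi$ by at most $(N-1)\delta$, where $N$ is the number of nonempty faces of the feasible set. This factor is best possible for cubes. For perturbations of $c$, uniqueness extends to every closed convex feasible set in $R^n$, on the interior of the effective domain. For nonquadratic objectives with locally Lipschitz gradient, we give an exact formula for the worst error of a continuous selection over compact convex feasible sets. This error is positive already for a cubic on a triangle.

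**Mathematics Subject Classification (2020):** 90C31; 90C20; 90C26

**Key words:** Continuous selection, Global optimality, Karush–Kuhn–Tucker value, Linear perturbation, Nonconvex quadratic programming, Optimal value function

## 1. Introduction

Let a symmetric matrix $D\in R^{n\times n}$ and a matrix $A\in R^{m\times n}$ be fixed. Each pair $w=(c,b)\in R^n\times R^m$ defines a quadratic program

$$
\begin{aligned}
&\text{minimize}\quad f(x,c):=\tfrac12x^TDx+c^Tx\\
&\text{subject to}\quad x\in\Delta(b):=\{x\in R^n:Ax\geqslant b\}.
\end{aligned}\tag{1.1}
$$

We write $\varphi(c,b)$ for its optimal value and $W$ for the set where $\varphi$ is finite. The set of *KKT values* is

$$
V(c,b):=\{f(x,c):x\text{ is a KKT point of (1.1)}\}.
$$

A *selection* of $V$ on a set $Z$ is a function $\psi$ with $\psi(w)\in V(w)$ for all $w\in Z$. Every deterministic method that returns KKT points defines a selection.

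Klatte [8] proved that $\varphi$ is Lipschitz on bounded subsets of $W$. Lee, Tam and Yen [10] used the representation

$$
\varphi=\min\{\varphi^I_{\rm KKT}:I\subset\{1,\dots,m\}\}\quad\text{on }W,\tag{1.2}
$$

where $\varphi^I_{\rm KKT}$ is the KKT value belonging to the complementarity pattern $I$. They proved that $\varphi$ is directionally differentiable, and that it need not be piecewise linear-quadratic. These results suggest the following question. *Is taking the minimum the only way to assemble the functions $\varphi^I_{\rm KKT}$ into a continuous function?*

Locally it is not, since a nondegenerate nonglobal KKT point persists under small perturbations. Moreover, a selection may pass continuously from one branch to another wherever their values cross, even if the corresponding points are far apart. Nevertheless, we show that on $W$ the answer is yes for every $D$ and $A$. It is enough to vary $c$ alone or $b$ alone. Thus *a method that returns KKT points, and whose objective value is continuous on $W$, always returns global solutions there.* We also obtain a sharp quantitative version, extend uniqueness to nonpolyhedral convex constraints, and characterize the smooth objectives with the same property on compact convex sets.

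Finiteness of $V(c,b)$ is a result of Luo and Tseng ([11], Lemma 3.1), extended to certain piecewise programs by Cui and Pang [2]. Difference-convexity of $\varphi$ is studied in [13], and the generic local branches of critical points of semialgebraic problems in [3]. For continuous selections of finitely many smooth functions see [6, 17]. Lipschitz selections of critical values also occur in symplectic geometry, as graph selectors; see [1]. Continuous selections of KKT *points* are a different matter: for a ball constraint, [18] gives conditions under which none exists even locally. We have not found the uniqueness question for KKT values in the literature.

Section 2 collects three lemmas. Problem (1.1) is treated in Section 3, arbitrary convex constraints in Section 4, and nonquadratic objectives in Section 5.

## 2. Auxiliary Results

A point $x$ of a convex set $C$ is *stationary* for a differentiable function $q$ on $C$ if

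$$
\nabla q(x)^T(x'-x)\geqslant0\quad(\forall x'\in C).
$$

For (1.1), the stationary points are the KKT points. A function $\psi$ on a set $Z$ has *jumps at most* $\delta$ if

$$
\limsup_{w'\to w,\ w'\in Z}|\psi(w')-\psi(w)|\leqslant\delta\quad(\forall w\in Z).
$$

The case $\delta=0$ is continuity. Norms are Euclidean. We shall use the identity

$$
q(y')-q(y)=\tfrac12\big(\nabla q(y)+\nabla q(y')\big)^T(y'-y),\tag{2.1}
$$

valid for every quadratic function $q$.

LEMMA 2.1 (see [5] and [8], Theorem 3). *Problem (1.1) has a solution for every $(c,b)\in W$, and $\varphi$ is Lipschitz on bounded subsets of $W$. In particular, $\varphi$ is a continuous selection of $V$ on $W$.*

The next lemma says that contracting the feasible set towards a global solution, by a factor smaller than $1/2$, leaves no nonglobal stationary point. An inequality of the form (2.2) is known as quasar-convexity [7].

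LEMMA 2.2. *Let $C$ be a convex set containing $0$, and suppose that $q(y)=\frac12y^TDy+g^Ty$ is nonnegative on $C$. If $0<t<1/2$, then*

$$
0\leqslant q(y)\leqslant\frac{1-t}{1-2t}\,\nabla q(y)^Ty\quad(\forall y\in tC).\tag{2.2}
$$

*In particular, $q$ vanishes at each of its stationary points on $tC$.*

*Proof.* Expanding both sides gives

$$
(1-2t)q(y)=(1-t)\nabla q(y)^Ty-t^2q(y/t).
$$

Both $y$ and $y/t$ belong to $C$, so (2.2) follows. If $y$ is stationary on $tC$, comparison with $0\in tC$ gives $\nabla q(y)^Ty\leqslant0$. □

LEMMA 2.3. *Let $h:[\alpha,\beta]\to R$ have jumps at most $\delta$, and let $\eta\geqslant0$. Suppose that $[\alpha,\beta]$ is the union of sets $T_1,\dots,T_N$ such that $h(t)\leqslant h(s)+\eta$ whenever $s\leqslant t$ belong to the same $T_j$. Then*

$$
h(\beta)\leqslant h(\alpha)+(N-1)\delta+N\eta.
$$

*Proof.* Fix $\delta'>\delta$. Call $t$ reachable if there is a finite increasing sequence from $\alpha$ to $t$ along which consecutive values of $h$ differ by less than $\delta'$. Let $\bar t$ be the supremum of the reachable points. We have $|h(s)-h(\bar t)|<\delta'$ for all $s\in[\alpha,\beta]$ near $\bar t$. Hence $\bar t$ is reachable, and so are all nearby points of the interval to its right. Thus $\bar t=\beta$.

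Take such a sequence from $\alpha$ to $\beta$, and label each term by the index of a set $T_j$ containing it. From $\alpha$, pass to the last term with the same label. This increases $h$ by at most $\eta$. If that term is not $\beta$, pass to the next term, which increases $h$ by less than $\delta'$, and repeat. No label is used in two rounds. There are therefore at most $N$ moves of the first kind and $N-1$ of the second. Let $\delta'\downarrow\delta$. □

REMARK 2.1. Let $(x,\lambda)$ and $(x',\lambda')$ be KKT pairs of (1.1) with the same pattern $I$. This means that the multipliers indexed by $I$ vanish and the remaining constraints are active. By (2.1),

$$
f(x',c)-f(x,c)=\tfrac12(\lambda+\lambda')^TA(x'-x)=0.
$$

The common value is $\varphi^I_{\rm KKT}(c,b)$, which is $+\infty$ if there is no such pair. So $V(c,b)$ consists of the finite numbers $\varphi^I_{\rm KKT}(c,b)$.

## 3. Uniqueness of the Continuous Selection

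By a *section* of $W$ we mean a set $W\cap(R^n\times\{\bar b\})$ or $W\cap(\{\bar c\}\times R^m)$. Let $N(b)$ be the number of nonempty faces of $\Delta(b)$, including $\Delta(b)$ itself. Thus $N(b)\leqslant2^m$. The following theorem needs no boundedness or nondegeneracy assumption.

THEOREM 3.1. *Let $Z$ be $W$ or a section of $W$. If $\psi$ is a selection of $V$ on $Z$ with jumps at most $\delta$, then*

$$
0\leqslant\psi(c,b)-\varphi(c,b)\leqslant(N(b)-1)\delta\quad(\forall(c,b)\in Z).\tag{3.1}
$$

*In particular, $\varphi$ is the only continuous selection of $V$ on $Z$.*

*Proof.* The first inequality holds because KKT points are feasible. Fix $(\bar c,\bar b)\in Z$ and a solution $\bar x$ of the corresponding problem. Put

$$
g=D\bar x+\bar c,\qquad C=\Delta(\bar b)-\bar x,\qquad q(y)=\tfrac12y^TDy+g^Ty.
$$

Then $0\in C$ and $q\geqslant0$ on $C$. For $0<t\leqslant1$, define

$$
c(t)=\bar c+(t^{-1}-1)g,\qquad b(t)=A\bar x+t(\bar b-A\bar x).\tag{3.2}
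$$

We have $\Delta(b(t))=\bar x+tC$, and

$$
\begin{aligned}
f(\bar x+d,c(t))-f(\bar x,c(t))&=t^{-2}q(td),\\
f(\bar x+td,\bar c)-f(\bar x,\bar c)&=q(td).
\end{aligned}\tag{3.3}
$$

Since $tC\subset C$, the point $\bar x$ solves (1.1) both at $(c(t),\bar b)$ and at $(\bar c,b(t))$. Both paths therefore lie in $W$, and at least one lies in $Z$. Choose such a path and put, respectively,

$$
h(t)=t^2\big[\psi(c(t),\bar b)-f(\bar x,c(t))\big]
\quad\text{or}\quad
h(t)=\psi(\bar c,b(t))-f(\bar x,\bar c).
$$

In either case $h$ has jumps at most $\delta$, and $h(1)=\psi(\bar c,\bar b)-\varphi(\bar c,\bar b)$.

By (3.3), $h(t)$ is the value of $q$ at a stationary point on $tC$. Thus there is $d_t\in C$ such that, with $p_t=\nabla q(td_t)$,

$$
h(t)=q(td_t),\qquad p_t^Td_t=\min_{d\in C}p_t^Td\leqslant0.\tag{3.4}
$$

For each nonempty face $F$ of $C$, let $T_F$ be the set of $t$ for which $d_t$ lies in the relative interior of $F$. These $N(\bar b)$ sets cover $(0,1]$, since the relative interiors of the faces partition $C$ ([16], Theorem 18.2).

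Let $s\leqslant t$ belong to $T_F$, and let $p$ be either $p_s$ or $p_t$. The function $d\mapsto p^Td$ attains its minimum over $C$ at a relative interior point of $F$. Hence it is constant on $F$, and

$$
p^T(td_t-sd_s)=(t-s)\min_{d\in C}p^Td\leqslant0.\tag{3.5}
$$

By (2.1) and (3.5), $h(t)\leqslant h(s)$.

Finally, take any $\alpha\in(0,1/2)$. Lemma 2.2 gives $h(\alpha)=0$. Lemma 2.3, applied on $[\alpha,1]$ with $\eta=0$, yields $h(1)\leqslant(N(\bar b)-1)\delta$. This proves (3.1). The last assertion follows by Lemma 2.1. □

The proof uses $\psi$ only on one bounded segment, so it also establishes the following statement.

THEOREM 3.2. *Let $\bar x$ solve (1.1) at $(\bar c,\bar b)$, and let $0<\alpha<1/2$. With the notation (3.2), let $\psi$ be a selection of $V$ with jumps at most $\delta$ on one of the segments*

$$
\{(c(t),\bar b):\alpha\leqslant t\leqslant1\},\qquad
\{(\bar c,b(t)):\alpha\leqslant t\leqslant1\}.
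$$

*Then the inequalities (3.1) hold at $(\bar c,\bar b)$.*

REMARK 3.1. Suppose that $W$, or a section of it, is covered by finitely many closed subsets $Z_k$, and that $\psi_k$ is a continuous selection of $V$ on $Z_k$. If these functions agree on the overlaps, then $\psi_k=\varphi$ on $Z_k$ for every $k$. Hence a proposed explicit solution of a parametric nonconvex program can be verified by checking the KKT conditions on each region and equality of the values on the overlaps. No comparison with the other terms of (1.2) is needed.

REMARK 3.2. A piecewise linear-quadratic function is continuous on its domain. So $V$ has a piecewise linear-quadratic selection on $W$, or on a section, only if $\varphi$ itself is such a function there. In particular, the parabolic boundary in Example 4.1 of [10] cannot be avoided by accepting nonglobal KKT points.

We next allow inexact stationarity. Call $x$ an *$\varepsilon$-KKT point* at $(c,b)$ if it is a KKT point at $(c+r,b)$ for some $r$ with $\|r\|\leqslant\varepsilon$. Let $V_\varepsilon(c,b)$ be the set of values $f(x,c)$ at these points.

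THEOREM 3.3. *Let $Z$ be $W$ or a section of $W$, and let $\psi$ be a selection of $V_\varepsilon$ on $Z$ with jumps at most $\delta$. If $(\bar c,\bar b)\in Z$ and $\Delta(\bar b)$ has finite diameter $\ell$, then*

$$
0\leqslant\psi(\bar c,\bar b)-\varphi(\bar c,\bar b)
\leqslant(N(\bar b)-1)\delta+(N(\bar b)+1)\varepsilon\ell.
$$

*Proof.* Define $h$ as in the proof of Theorem 3.1. Now (3.4) holds with $p_t=\nabla q(td_t)+r_t$, where $\|r_t\|\leqslant\varepsilon$, and (3.5) is unchanged. For $s\leqslant t$ in the same set $T_F$, identity (2.1) gives

$$
h(t)-h(s)\leqslant\varepsilon\|td_t-sd_s\|\leqslant\varepsilon\ell.
$$

For $y=\frac13d_{1/3}$, Lemma 2.2 and (3.4) give

$$
h(1/3)\leqslant2\nabla q(y)^Ty\leqslant2\varepsilon\|y\|\leqslant\varepsilon\ell.
$$

Apply Lemma 2.3 on $[1/3,1]$ with $\eta=\varepsilon\ell$. □

Fearnley, Goldberg, Hollender and Savani [4] proved that finding a KKT point of a quadratic function on $[0,1]^n$ is CLS-complete. As they note, that problem is not NP-hard unless NP = co-NP. Requiring a continuous value changes the situation.

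COROLLARY 3.1. *Suppose that a polynomial-time algorithm takes rational $D$, $c$ and $\varepsilon>0$, encoded in binary, and returns an $\varepsilon$-KKT point on $[0,1]^n$. Suppose also that, for fixed $D$ and $\varepsilon$, the objective value of its output extends to a continuous function of $c\in R^n$. Then* P = NP.

*Proof.* For the cube, the graph of $c\mapsto V_\varepsilon(c,b)$ is closed by compactness. The continuous extension is therefore a selection of $V_\varepsilon$.

Given a graph with $n$ vertices and edge set $E$, choose $D$ so that $f(x,0)=-\sum_{ij\in E}(x_i-x_j)^2$. This concave function is minimized at a vertex of the cube, and its minimum is the negative of the size of a maximum cut. Take $\varepsilon=1/(2n(3^n+1))$. By Theorem 3.3, the value returned at $c=0$ exceeds this integer by at most $1/2$, and hence determines it. □

The following examples show that the factor in (3.1) and the range of $\alpha$ in Theorem 3.2 are sharp, and that no component of $c$ can in general be held fixed.

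EXAMPLE 3.1. Let $\Delta(\bar b)=[0,1]^n$, described by its $2n$ bounds, so that $N=N(\bar b)=3^n$. Put $a=2-\sqrt2$ and $\sigma=3-2\sqrt2$, and take

$$
f(x,\bar c)=\sum_{i=1}^n3^{i-1}(2ax_i-x_i^2).
$$

The stationary points of $2as-s^2$ on $[0,1]$ are $0,1,a$, with values $0,\sigma,2\sigma$. Hence, at $\bar w=(\bar c,\bar b)$,

$$
V(\bar w)=\{k\sigma:0\leqslant k\leqslant N-1\}.
$$

The derivatives at the two endpoints are nonzero and the interior stationary point is nondegenerate. So every KKT point persists and moves continuously near $\bar w$.

Given $\eta>0$, choose a closed ball of radius $\rho_1$ about $\bar w$ on which $|\varphi|\leqslant\eta$ and on which there are continuous selections $\psi_k$ with $|\psi_k-k\sigma|\leqslant\eta$. Take $\rho_1>\dots>\rho_{N-1}>0$. Outside the ball put $\psi=\varphi$. Inside it put $\psi(w)=\psi_k(w)$, where $k$ is the largest index with $\|w-\bar w\|\leqslant\rho_k$. This selection on $W$ has jumps at most $\sigma+2\eta$, while

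$$
\psi(\bar w)-\varphi(\bar w)=(N-1)\sigma.
$$

Thus, for every $n$, the factor $3^n-1$ cannot be lowered.

EXAMPLE 3.2. Minimize $cx-x^2$ on $[0,1]$, with $\bar c=1$ and $\bar x=0$. Here $c(t)=1/t$ and $\Delta(b(t))=[0,t]$. For $1/2\leqslant t\leqslant1$, the points $1/(2t)$ and $1/2$ are KKT points along the first and the second path, respectively. Their values are continuous in $t$ and equal $1/4$ at $t=1$, whereas the optimal value is $0$. Hence Theorem 3.2 fails for $\alpha=1/2$.

EXAMPLE 3.3. Minimize $-x_1^2+c_1x_1+\frac32x_2$ subject to $|x_1|\leqslant x_2\leqslant1$, with only $c_1$ varying. For $c_1\leqslant0$, the derivatives at $(1,1)$ towards the other two vertices are $\frac12-c_1$ and $4-2c_1$. So $(1,1)$ is a strict local solution. By symmetry, the same is true of $(-1,1)$ for $c_1\geqslant0$. Thus $\frac12-|c_1|$ is a continuous selection on the whole line. At $c_1=0$ it exceeds the value at the origin.

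## 4. Arbitrary Convex Constraints

From now on, $\theta$ is a function with locally Lipschitz gradient on an open convex set $\Omega\subset R^n$, and $f(x,c)=\theta(x)+c^Tx$. Let $C\subset\Omega$ be a nonempty convex set which is closed in $R^n$. Denote by $S_C(c)$ the set of stationary points of $f(\cdot,c)$ on $C$, and put

$$
V_C(c)=\{f(x,c):x\in S_C(c)\},\qquad \varphi_C(c)=\inf_{x\in C}f(x,c).
$$

For a selection $\psi$ of $V_C$, let

$$
X(c)=\{x\in S_C(c):f(x,c)=\psi(c)\}.
$$

The finiteness used in Section 3 is now lost, even for quadratic $\theta$. Kuiper [9] constructed, for $n\geqslant4$, a strictly convex body symmetric about the origin whose double normals have lengths filling an interval (see also [14], Theorem A). The stationary values of $-\|x\|^2$ on this body therefore contain an interval. One might expect a continuous selection to be able to drift inside such intervals. The next proposition rules this out. For the optimal value, statements of this kind are classical envelope theorems [12]. Here $\psi$ is only assumed to be a continuous selection.

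PROPOSITION 4.1. *Let $\psi$ be a continuous selection of $V_C$ on an open set $U\subset R^n$. Suppose that $X$ is bounded on compact subsets of $U$, as it is when $C$ is compact. For every segment $[c^0,c^1]\subset U$ there exist $c\in[c^0,c^1]$ and $x\in X(c)$ such that*

$$
\psi(c^1)-\psi(c^0)\leqslant x^T(c^1-c^0).\tag{4.1}
$$

*Consequently, $\psi$ is locally Lipschitz, and for all $c\in U$ and $u\in R^n$,*

$$
\liminf_{s\downarrow0}\frac{\psi(c+su)-\psi(c)}s\geqslant\min_{x\in X(c)}x^Tu.\tag{4.2}
$$

*Proof.* By continuity of $\psi$, $\theta$ and $\nabla\theta$, the graph of $X$ over a compact subset of $U$ is closed, and hence compact.

Put $u=c^1-c^0$ and suppose that the first assertion fails. Then $u\neq0$, and there is $\gamma<\psi(c^1)-\psi(c^0)$ such that $x^Tu<\gamma$ whenever $c\in[c^0,c^1]$ and $x\in X(c)$. For $\rho>0$ define

$$
B=\{p\in u^\perp:\|p\|\leqslant\rho\},\qquad
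Z=\{c^0+p+tu:p\in B,\ 0\leqslant t\leqslant1\}.
$$

For small $\rho$ we have $Z\subset U$. Put

$$
G=\{(c,x):c\in Z,\ x\in X(c)\},\qquad h_p(t)=\psi(c^0+p+tu)-\gamma t.
$$

By compactness and continuity, we can choose $\rho$ and $\mu>0$ so that

$$
x^Tu\leqslant\gamma\quad(\forall(c,x)\in G),\qquad
h_p(1)-h_p(0)\geqslant\mu\quad(\forall p\in B).\tag{4.3}
$$

Let $L$ be a Lipschitz constant of $\nabla\theta$ on the convex hull of the compact set $X(Z)$. For $(c,x),(c',x')\in G$, stationarity of $x'$ gives $f(x,c')\geqslant f(x',c')-\frac L2\|x-x'\|^2$. Equivalently,

$$
\psi(c')-\psi(c)\leqslant x^T(c'-c)+\tfrac L2\|x-x'\|^2.\tag{4.4}
$$

We parametrize $G$ by means of Robinson's normal map [15]. To $(c,x)\in G$ associate $y=x-\nabla\theta(x)-c$. Stationarity says that $x$ is the metric projection of $y$ onto $C$. Hence, for two pairs in $G$,

$$
\|x-x'\|\leqslant\|y-y'\|,\qquad\|c-c'\|\leqslant(2+L)\|y-y'\|.
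$$

All the points $y$ lie in one cube of $R^n$. Dividing it into $k^n$ equal cubes, we partition $G$ into at most $k^n$ sets $G_j$ of diameter at most $M/k$, where $M$ does not depend on $k$.

For $p\in B$, put

$$
T_j(p)=\{t\in[0,1]:(c^0+p+tu,x)\in G_j\text{ for some }x\}.
$$

These sets cover $[0,1]$. For fixed $j$, the points $p$ with $T_j(p)\neq\emptyset$ lie in a ball $B_j\subset u^\perp$ of radius $M/k$. The average over $p\in B$ of the number of balls $B_j$ containing $p$ is at most

$$
k^n\Big(\frac M{k\rho}\Big)^{n-1}=k\Big(\frac M\rho\Big)^{n-1}.
$$

Choose $p$ for which at most this many sets $T_j(p)$ are nonempty. When $n=1$, simply take $p=0$.

If $s\leqslant t$ belong to $T_j(p)$, then (4.3) and (4.4) give $h_p(t)-h_p(s)\leqslant LM^2/(2k^2)$. By Lemma 2.3 with $\delta=0$,

$$
\mu\leqslant h_p(1)-h_p(0)\leqslant\Big(\frac M\rho\Big)^{n-1}\frac{LM^2}{2k}.
$$

This is false for large $k$, which proves (4.1).

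The local Lipschitz property follows from (4.1) and the boundedness of $X$. To get (4.2), apply (4.1) with $c^0=c+su$ and $c^1=c$, let $s\downarrow0$, and use compactness of the graph. □

THEOREM 4.1. *Let $\theta(x)=\frac12x^TDx$, let $C\subset R^n$ be any nonempty closed convex set, and let $U$ be the interior of $\{c:\varphi_C(c)>-\infty\}$. Then $\varphi_C$ is the only continuous selection of $V_C$ on $U$.*

*Proof.* The concave function $\varphi_C$ is continuous on $U$. Let $Z\subset U$ be compact, and choose $r>0$ so that the closed $r$-neighborhood $Z_r$ of $Z$ lies in $U$. Using the parameter $c-rx/\|x\|$ when $x\neq0$, we obtain

$$
f(x,c)\geqslant r\|x\|+\min_{Z_r}\varphi_C\quad(\forall x\in C,\ \forall c\in Z).
$$

Thus the infimum defining $\varphi_C(c)$ is attained, and $\varphi_C$ is a continuous selection on $U$. The same inequality shows that every continuous selection $\psi$ satisfies the boundedness assumption of Proposition 4.1.

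Fix $\bar c\in U$ and a minimizer $\bar x$ of $f(\cdot,\bar c)$ on $C$. Put $g=D\bar x+\bar c$. Since $g^Tx$ is bounded below on $C$, translation by a nonnegative multiple of $g$ maps the effective domain of $\varphi_C$ into itself. Hence $c_\tau:=\bar c+(\tau-1)g\in U$ for $\tau\geqslant1$. By Proposition 4.1, the function

$$
e(\tau)=\psi(c_\tau)-f(\bar x,c_\tau)
$$

is locally Lipschitz. Wherever it is differentiable, (4.2) provides $d$ with $\bar x+d\in X(c_\tau)$ and $e'(\tau)\geqslant g^Td$. Stationarity of $\bar x+d$, tested at $\bar x$, gives $\tau g^Td+d^TDd\leqslant0$. Therefore

$$
2e(\tau)=2\tau g^Td+d^TDd\leqslant\tau g^Td\leqslant\tau e'(\tau).
$$

It follows that $e(\tau)/\tau^2$ is nondecreasing. By the first identity in (3.3) and Lemma 2.2, applied to $C-\bar x$ with $t=1/3$, we have $e(3)=0$. So $e(1)\leqslant0$, that is, $\psi(\bar c)\leqslant\varphi_C(\bar c)$. The reverse inequality holds because stationary points are feasible. □

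EXAMPLE 4.1. Theorem 4.1 fails in Hilbert space. In $L^2[0,1]$, take

$$
C=\{x:0\leqslant x\leqslant1\text{ a.e.}\},\qquad f(x,c)=\int_0^1\big(x(1-x)+cx\big).
$$

Then $\varphi_C(c)=\int_0^1\min\{0,c\}$. Start with a pointwise minimizer and replace it by $(1+c)/2$ on $\{|c|\leqslant1\}\cap[0,s]$. The resulting point is stationary. As $s$ goes from $0$ to $1$, its value increases continuously from $\varphi_C(c)$ to $\varphi_C(c)+\frac14\int_{\{|c|\leqslant1\}}(1+|c|)^2$. Hence

$$
\varphi_C(c)+\tfrac14\int_0^1\max\{0,1-|c|\}
$$

is a second continuous selection.

## 5. Nonquadratic Objectives

We now identify the property of the objective that makes continuity force global optimality on compact convex sets.

DEFINITION 5.1. An affinely independent family $v_0,\dots,v_k\in\Omega$ is *admissible* if

$$
\theta(v_j)\leqslant\theta(v_i)+\nabla\theta(v_i)^T(v_j-v_i)\quad(\forall i,j).\tag{5.1}
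$$

For a nonempty convex set $K\subset\Omega$, put

$$
\kappa(\theta,K)=\sup\Big\{\sum_i\lambda_i\theta(v_i)-\theta\Big(\sum_i\lambda_iv_i\Big)\Big\},\tag{5.2}
$$

where the supremum is over all admissible families in $K$ and all weights $\lambda_i\geqslant0$ with sum $1$.

One-point families show that $\kappa\geqslant0$. Equality means that whenever the tangent inequalities of a concave function hold between the vertices of a simplex, Jensen's inequality for a concave function holds for those vertices too. Adding an affine function to $\theta$ changes neither (5.1) nor (5.2).

THEOREM 5.1. *Let $\theta$ have locally Lipschitz gradient on $\Omega$, and let $K\subset\Omega$ be nonempty and convex. Then*

$$
\sup_{C,\psi,c}\big(\psi(c)-\varphi_C(c)\big)=\kappa(\theta,K),\tag{5.3}
$$

*where $C$ ranges over the nonempty compact convex subsets of $K$, $\psi$ over the continuous selections of $V_C$ on $R^n$, and $c$ over $R^n$. The supremum is unchanged if $C$ ranges only over simplices. In particular, $\varphi_C$ is the only continuous selection for every such $C$ if and only if $\kappa(\theta,K)=0$.*

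*Proof.* Let $v_0,\dots,v_k\in K$ be admissible, let $C$ be their convex hull, and put $\psi(c)=\min_if(v_i,c)$. If $v_i$ attains this minimum, then by (5.1),

$$
(\nabla\theta(v_i)+c)^T(v_j-v_i)\geqslant f(v_j,c)-f(v_i,c)\geqslant0\quad(\forall j).
$$

Thus $v_i\in S_C(c)$, and $\psi$ is a continuous selection. By affine independence, there is $c$ for which all the numbers $f(v_i,c)$ coincide. For $z=\sum_i\lambda_iv_i\in C$ we then have

$$
\psi(c)-\varphi_C(c)\geqslant\psi(c)-f(z,c)=\sum_i\lambda_i\theta(v_i)-\theta(z).
$$

This proves the inequality $\geqslant$ in (5.3), using simplices only.

Conversely, take any $C$ and $\psi$ as in the statement. Fix $z$ in the relative interior of $C$, let $E$ be the linear span of $C-z$, and put

$$
H(c)=\psi(c)-c^Tz.
$$

We claim that $H$ attains its maximum. Applying (4.1) in both directions shows that $H$ is invariant under translations by $E^\perp$. Choose $r>0$ such that $C$ contains the closed ball of radius $r$ about $z$ in $z+E$. For $0\neq c\in E$ and $x\in X(c)$, test the stationarity of $x$ at $z-rc/\|c\|$. This gives

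$$
H(c)=\theta(x)+c^T(x-z)\leqslant\max_C\theta+(\operatorname{diam}C)\max_C\|\nabla\theta\|-r\|c\|.
$$

The claim follows.

Let $\hat c$ maximize $H$. By (4.2),

$$
\min_{x\in X(\hat c)}x^Tu\leqslant z^Tu\quad(\forall u\in R^n).
$$

Since $X(\hat c)$ is compact, the separation theorem shows that $z$ lies in its convex hull. By Carathéodory's theorem, $z=\sum_i\lambda_iv_i$ is a convex combination of affinely independent points $v_i\in X(\hat c)$. These points are stationary and have equal values, so

$$
\nabla\theta(v_i)^T(v_j-v_i)\geqslant-\hat c^{\,T}(v_j-v_i)=\theta(v_j)-\theta(v_i).
$$

They are therefore admissible. For every $c$,

$$
\psi(c)-c^Tz\leqslant H(\hat c)=\sum_i\lambda_i\theta(v_i)\leqslant\theta(z)+\kappa(\theta,K).
$$

Thus $\psi(c)\leqslant f(z,c)+\kappa(\theta,K)$. Taking the infimum over $z$ in the relative interior of $C$ gives the remaining inequality. □

COROLLARY 5.1. *Let $C\subset\Omega$ be nonempty, compact and convex, and let $\psi$ be a continuous selection of $V_C$ on $R^n$.*

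(i) *If on each segment in $C$ the function $\theta$ is either convex or concave, then $\psi=\varphi_C$. This includes concave functions, and quotients of a quadratic function by an affine function positive on $\Omega$.*

(ii) *If $\theta$ is twice continuously differentiable and its Hessian is Lipschitz on $C$ with constant $L$ in the operator norm, then*

$$
0\leqslant\psi-\varphi_C\leqslant\tfrac L{24}(\operatorname{diam}C)^3.
$$

*Proof.* We estimate $\kappa(\theta,C)$. Let $v_0,\dots,v_k\in C$ be admissible, with convex hull $\Sigma$. After adding an affine function, we may assume that $\theta(v_i)=0$ for all $i$. Then (5.1) says that each $v_i$ is stationary for $\theta$ on $\Sigma$.

(i) Suppose that $\theta$ attains a negative minimum on $\Sigma$ at $z$. Then $z$ lies in the relative interior of a face of positive dimension. Let $v$ be a vertex of that face, and prolong $[v,z]$ beyond $z$ within $\Sigma$. On the prolonged segment, $\theta$ is nonconstant and has an interior minimum. It is therefore not concave there, so it is convex. This gives $\theta(z)\geqslant\theta(v)+\nabla\theta(v)^T(z-v)\geqslant0$, a contradiction.

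For the last assertion, note that along a segment such a quotient is either quadratic, or an affine function plus a constant multiple of the reciprocal of the denominator.

(ii) Let $z=\sum_i\lambda_iv_i\in\Sigma$. The error bound for the trapezoidal rule gives

$$
\theta(z)-\theta(v_i)\geqslant\tfrac12\big(\nabla\theta(z)+\nabla\theta(v_i)\big)^T(z-v_i)-\tfrac L{12}\|z-v_i\|^3.
$$

Multiply by $\lambda_i$ and sum. The terms containing $\nabla\theta(z)$ cancel, and those containing $\nabla\theta(v_i)$ are nonnegative. Since $\|z-v_i\|\leqslant\operatorname{diam}C$ and

$$
\sum_i\lambda_i\|z-v_i\|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|v_i-v_j\|^2\leqslant\tfrac12(\operatorname{diam}C)^2,
$$

we obtain $-\theta(z)\leqslant\frac L{24}(\operatorname{diam}C)^3$. □

EXAMPLE 5.1. Put $s_1=x_1$, $s_2=x_2$ and $s_3=1-x_1-x_2$. On the triangle $C=\{x\in R^2:s_1,s_2,s_3\geqslant0\}$, consider the cubic

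$$
\theta_0(x)=s_1s_2+s_2s_3+s_3s_1-18s_1s_2s_3.
$$

At the vertices we have $\theta_0(v_i)=0$ and $\nabla\theta_0(v_i)^T(v_j-v_i)=1$ for $i\neq j$. By the first part of the proof of Theorem 5.1, $\psi(c)=\min\{0,c_1,c_2\}$ is a continuous selection. Since the inequalities are strict, it is always the value of a strict local minimizer. However, $\psi(0)=0$, while $\theta_0(1/3,1/3)=-1/3$.

This example leads to a converse of Theorem 4.1.

PROPOSITION 5.1. *Let $n\geqslant2$, and let $\mathcal F$ be a linear space of $C^3$ functions on $R^n$, invariant under invertible affine changes of variables. Suppose that, for every $\theta\in\mathcal F$ and every triangle $C\subset R^n$, the function $\varphi_C$ is the only continuous selection of $V_C$ on $R^n$. Then every member of $\mathcal F$ is a polynomial of degree at most two.*

*Proof.* Adding the affine functions to $\mathcal F$ preserves the assumptions, so we may suppose that it contains them. Let $\mathcal G$ be the closure of $\mathcal F$ under $C^1$ convergence on compact sets. It is again an invariant linear space.

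Suppose that $\theta\in\mathcal F$ is not a polynomial of degree at most two. Then its second derivative is nonzero at some point $a$, and its third derivative is nonzero at some point $a'$. As $t\downarrow0$, the functions

$$
\frac{\theta(a+tx)-\theta(a)-t\nabla\theta(a)^Tx}{t^2},\qquad
\frac{\theta(a'+tx)-\theta(a'-tx)-2t\nabla\theta(a')^Tx}{t^3}
$$

converge in this topology to a nonzero quadratic form and a nonzero cubic form. The forms of any fixed degree constitute an irreducible representation of the general linear group. Hence $\mathcal G$ contains all polynomials of degree at most three, including $\theta_0$.

Place the triangle $C$ of Example 5.1 in the first coordinate plane. For $\theta_0$ and the vertices of $C$, the inequalities (5.1) with $i\neq j$ are strict, and the expression in (5.2) is positive for equal weights. Both facts persist under small $C^1$ perturbations. So $\kappa(\tilde\theta,C)>0$ for some $\tilde\theta\in\mathcal F$, with the vertices of $C$ as an admissible family. The first part of the proof of Theorem 5.1 then gives a second continuous selection of $V_C$, a contradiction. □

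## 6. Concluding Remarks

On its effective domain, the optimal value function of (1.1) is determined by two local conditions: it is continuous, and each of its values is a KKT value. For a quadratic objective on an arbitrary closed convex set in $R^n$, the same holds for perturbations of $c$ on the interior of the effective domain. The examples show that the conclusion can fail for a cubic objective, in infinite dimensions, or when $b$ and one component of $c$ are held fixed.

Two questions remain open. First, which affine families of perturbations, other than the sections considered here, force uniqueness for given $D$ and $A$? Theorem 3.2 gives a sufficient condition, and Example 3.3 shows that some condition is needed. Second, our results say nothing about selections on the set where $\varphi=-\infty$. Continuous selections may exist there, as for the unconstrained function $x_1^2-x_2^2+c^Tx$. We do not know whether all of them arise from min–max constructions.

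## References

1. Bernard, P. and dos Santos, J.O. (2012), A geometric definition of the Mañé–Mather set and a theorem of Marie-Claude Arnaud, *Mathematical Proceedings of the Cambridge Philosophical Society* 152, 167–178.
2. Cui, Y. and Pang, J.-S. (2018), On the finite number of directional stationary values of piecewise programs, arXiv:1803.00190.
3. Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S. (2016), Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, 513–534.
4. Fearnley, J., Goldberg, P.W., Hollender, A. and Savani, R. (2024), The complexity of computing KKT solutions of quadratic programs, *Proceedings of STOC 2024*; arXiv:2311.13738.
5. Frank, M. and Wolfe, P. (1956), An algorithm for quadratic programming, *Naval Research Logistics Quarterly* 3, 95–110.
6. Guo, F., Jiao, L. and Kim, D.S. (2020), On continuous selections of polynomial functions, arXiv:2007.03952.
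7. Hinder, O., Sidford, A. and Sohoni, N. (2020), Near-optimal methods for minimizing star-convex functions and beyond, *Proceedings of the 33rd Conference on Learning Theory*.
8. Klatte, D. (1985), On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity, *Optimization* 16, 819–831.
9. Kuiper, N.H. (1964), Double normals of convex bodies, *Israel Journal of Mathematics* 2, 71–80.
10. Lee, G.M., Tam, N.N. and Yen, N.D. (2005), On the optimal value function of a linearly perturbed quadratic program, *Journal of Global Optimization* 32, 119–134.
11. Luo, Z.-Q. and Tseng, P. (1992), Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM Journal on Optimization* 2, 43–54.
12. Milgrom, P. and Segal, I. (2002), Envelope theorems for arbitrary choice sets, *Econometrica* 70, 583–601.
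13. Nouiehed, M., Pang, J.-S. and Razaviyayn, M. (2019), On the pervasiveness of difference-convexity in optimization and statistics, *Mathematical Programming* 174, 195–222.
14. Rivière, A., Rouyer, J., Vîlcu, C. and Zamfirescu, T. (2018), Double normals of most convex bodies, arXiv:1804.07015.
15. Robinson, S.M. (1992), Normal maps induced by linear transformations, *Mathematics of Operations Research* 17, 691–714.
16. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
17. Scholtes, S. (2012), *Introduction to Piecewise Differentiable Equations*, Springer, New York.
18. *Properties on the KKT system of parametric quadratic minimization with a ball constraint* (2026), preprint, arXiv:2612.36863.
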